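\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{case}{Case}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf 1}
\newcommand{\Pb}{\overline\Phi}

\title{How Much Sample Size Can Gatekeeping Save?\\
Limits for Individual Power under Arbitrary Gaussian Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gatekeeping and graphical procedures recycle the significance levels of rejected hypotheses in order to reduce the cost of controlling the familywise error rate (FWER). We ask how much sample size this can save. The test statistics are jointly normal with known variances and arbitrary correlation, and each hypothesis must attain a fixed power above one half at a design alternative in which all effects are present. We prove finite-sample bounds in terms of one number, the median $M$ of the largest suitably scaled noise term. As $M\to\infty$, they have three consequences. First, every sequentially rejective procedure with prespecified monotone critical values needs at least $\sin^2(1)\approx0.708$ times the sample size of the single-step test, even if it is tailored to the true correlation. Second, among all procedures that remain valid when the covariance matrix is halved, the smallest possible ratio is exactly $1/4$. Third, this ratio is attained by a one-pass gatekeeping procedure that controls the FWER under every correlation and needs no error rate function. Recycling therefore requires asymptotically at least $2.83$ times the optimal sample size, for every sequence of covariance matrices with $M\to\infty$. For many small families linked by a common factor, it requires exactly four times the optimum.
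\end{abstract}

\section{Introduction}

Confirmatory clinical trials usually arrange their hypotheses in ordered families and require strong control of the familywise error rate (FWER). Serial gatekeeping \citep{WK01} opens a family once its predecessors have been rejected in full. Parallel and multistage gatekeeping \citep{DOW03,DTW08} pass on part of the level after a partial rejection. The graphs of \citet{BMBP09} and \citet{BSG09} route levels between individual hypotheses. What these methods share is recycling: a rejection releases some of the level, and the critical values of other hypotheses fall. The general form of this mechanism was described by \citet{HBM07} and \citet{GS10}.

\citet{QYG18} proposed a family-based graph with a single forward pass, in which an error rate function determines the level that each family releases. In simulations with four independent normal statistics, its power equalled that of a hypothesis-level graph and was slightly below that of the superchain procedure of \citet{KD13}, which retests families. They identified the need for error rate functions as a limitation, and named more complex dependence as a topic for further work.

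Their comparison raises a broader question. The three procedures may perform alike because there is little left to gain, or because they rely on the same mechanism. To decide between these explanations, one has to know both the best that recycling can do and the best that can be done by other means.

In this paper we study both quantities for jointly normal statistics with arbitrary correlation. The criterion is the sample size needed to give each hypothesis a prescribed power, at a design alternative in which all effects are present. Relative to the single-step test, and as the multiplicity index $M$ of Section~\ref{s:notation} tends to infinity, the results are as follows.
\begin{center}
\begin{tabular}{lc}
\toprule
Procedures & Smallest relative sample size\\
\midrule
Recycling procedures (Definition~\ref{d:rec}), correlation known & between $\sin^2(1)$ and $1$\\
All procedures satisfying Condition~\ref{c:scale}, correlation known & $1/4$\\
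The one-pass Algorithm 2, correlation unknown & $1/4$\\
\bottomrule
\end{tabular}
\end{center}
Condition~\ref{c:scale} asks that the FWER remain controlled if the covariance matrix is half of its assumed value. Thus the single forward pass and ignorance of the correlation cost nothing to first order. Recycling does carry a first-order cost, and no choice of graph, weights, cycles or parametric critical values removes it.

Earlier optimality results concern narrower comparisons. \citet{LRS05} prove maximin properties of stepwise tests within a class of monotone rules. \citet{GS08} show that Holm's procedure dominates the monotone step-down procedures that are valid under arbitrary dependence. \citet{MMB11} show that the Westfall--Young method asymptotically matches an oracle single-step threshold under sparsity and block dependence. \citet{RHPA22} and \citet{DH26} compute optimal procedures in exchangeable or product models, and \citet{Dey22} studies the limiting behavior of step-down tests for positively correlated normal statistics with bounded means. We know of no earlier bound on the sample size of all recycling procedures, and no first-order optimum, that holds for each covariance matrix.

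Several of our tools are borrowed. The bound for recycling adapts the rotation of two independent Gaussian vectors due to Maurey and Pisier \citep{Pis86}. The validity of our algorithms combines Gaussian isoperimetry with reflection of the null statistics. Reflection was used by \citet{HSG22} to obtain $50\%$ confidence bounds under dependence, and concentration was used for FWER control by \citet{ABR10}. Rules with a low threshold for all endpoints and a higher one for individual claims appear in \citet{TL04}. \citet{RFKP16} give fallback tests for two or three normal endpoints with unknown correlation, and \citet{QGL15} let a fixed sequence continue after acceptances at reduced levels.

Section~\ref{s:heur} explains the results informally and Section~\ref{s:notation} fixes the framework. Section~\ref{s:method} states the lower bounds and the algorithms. Section~\ref{s:cases} examines three covariance structures, Section~\ref{s:trial} gives a clinical illustration, and Section~\ref{s:concl} discusses limitations. The proofs are in the Appendix.

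\subsection{Heuristics}\label{s:heur}

Take $N$ independent unit-variance statistics with common mean $t$, and keep only exponential orders. Suppose that a recycling procedure tests most hypotheses at a critical value $c\in[0,t]$. It can afford about $e^{c^2/2}$ failed tests, because each failure keeps its share of the level. It meets about $Ne^{-(t-c)^2/2}$ failures. Hence
\[
2\log N\le c^2+(t-c)^2\le t^2,
\]
which is the requirement of the single-step test. Under correlation this count breaks down. Early decisions then predict later ones, and a graph may steer its level away from hypotheses that are about to fail. Our first theorem limits all such strategies at once.

In a recycling procedure, a hypothesis lets testing proceed only by being rejected. Suppose instead that a sequence of tests continues as long as the statistics stay above $z_\alpha-d$, and rejects those above $z_\alpha+d$. A centered normal sequence is as likely to leave $[-d,d]$ downward as upward, and we show that the shift by $z_\alpha$ turns this bound of $1/2$ into a bound of $\alpha$. At the design alternative, the smallest statistic is near $t-M$ and a typical one is near $t$. The choice $d=M/2$ therefore works as soon as $t$ is slightly above $M/2$. Halving the required mean divides the sample size by four.

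\subsection{Basic Notation and Framework}\label{s:notation}

We observe
\[
Z=\theta+\xi,\qquad \xi\sim N_N(0,\Sigma),\qquad 0<\sigma_j^2=\Sigma_{jj}\le1,
\]
and test $H_j:\theta_j\le0$ for $j\in[N]=\{1,\dots,N\}$, where $\theta$ ranges over $\mathbb R^N$. The matrix $\Sigma$ may be singular. The hypotheses are grouped into families, and the families into ordered layers. We identify the layers with index sets $L_1,\dots,L_n$. A procedure is a measurable map $z\mapsto R(z)\subseteq[N]$ giving the rejected set. Write $\Pb=1-\Phi$, $z_p=\Pb^{-1}(p)$ and $p_j=\Pb(Z_j/\sigma_j)$. Throughout, $\alpha,\beta\in(0,1/2)$ are fixed.

\paragraph{Design alternative.}
Power is evaluated at $\theta=t\one$ with $t\ge0$. Because the variances may differ, this covers unequal effects. If the usual $z$-statistics have design means $\sqrt\nu\,\delta_j>0$ at sample size $\nu$, multiply the $j$th by $\delta_{\min}/\delta_j$. Then $t=\sqrt\nu\,\delta_{\min}$, so $t^2$ is proportional to the sample size.

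\paragraph{Multiplicity index.}
Let
\[
M=\operatorname{med}\Bigl(\max_j\xi_j\Bigr)\ge0,
\]
where $\operatorname{med}$ denotes the smallest median. For independent unit-variance statistics, $M\sim\sqrt{2\log N}$. Let $\mu_j$ be the probability that $\xi_j$ is the largest coordinate, with ties broken uniformly at random, and put
\[
\bar\pi(t)=\sum_j\mu_j\Pr\{j\in R(t\one+\xi)\}.
\]
The smallest individual power is at most $\bar\pi(t)$. If $\Sigma$ is invariant under a transitive group of permutations, $\bar\pi(t)$ is the ordinary average power.

\begin{definition}[Recycling procedure]\label{d:rec}
Let $c_j(I)\in[0,\infty]$, for $j\in I\subseteq[N]$, be constants satisfying
\begin{gather}
c_j(I)\le c_j(I')\quad\text{whenever }j\in I\subseteq I',\label{e:mono}\\
\Pr\{\xi_j>c_j(I)\text{ for some }j\in I\}\le\alpha\quad\text{for every }I.\label{e:single}
\end{gather}
Start with $I=[N]$. While some $j\in I$ has $Z_j>c_j(I)$, reject $H_j$ and delete $j$ from $I$. The procedure is \emph{single-step} if $c_j(I)$ does not depend on $I$.
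\end{definition}

These are the monotonicity and single-step conditions of \citet{GS10} for nonrandom critical values, and they imply strong FWER control. The class contains the Holm, fixed-sequence, fallback and known-variance step-down Dunnett procedures. It also contains every Bonferroni-based graphical procedure, with or without cycles. The constants may depend on $\Sigma$ and $t$ in any way.

Our widest class of competitors is defined by the following requirement.

\begin{condition}[Validity with smaller noise]\label{c:scale}
For every $\theta$, the FWER is at most $\alpha$ under both $N(\theta,\Sigma)$ and $N(\theta,\Sigma/2)$.
\end{condition}

\begin{remark}
Validity under $\Sigma$ implies Condition~\ref{c:scale} whenever $R(z)\subseteq R(\sqrt2z)$ for all $z$. Indeed, multiplication by $\sqrt2$ restores the covariance and leaves the set of true nulls unchanged. This covers all recycling procedures and the Hochberg and Hommel procedures at levels where they are valid. It also covers valid closed or mixture procedures whose intersection tests compare ordered statistics, maxima or weighted sums with nonnegative constants. Case~\ref{k:singular} shows that the condition cannot simply be omitted.
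\end{remark}

\section{Methodology}\label{s:method}

We first bound the power of recycling, and then that of general procedures. We then construct gatekeeping procedures that meet the second bound.

\subsection{The limit of recycling}

\begin{theorem}\label{t:rec}
For every $\Sigma$, every recycling procedure and every $u\ge0$,
\[
0\le t\le M\sin(1)-3u-\tfrac12
\quad\Longrightarrow\quad
\bar\pi(t)\le(M+3)\,\Pb(u).
\]
\end{theorem}

The proof is in Appendix A.2. The angle is in radians, so $\sin(1)=0.841\ldots$. For an equicorrelated set of statistics the constant improves to one.

\begin{theorem}\label{t:equi}
Suppose that $m$ of the statistics have unit variances and common correlation $\rho\in[0,1)$, where $m>B=-12\log(1-2\alpha)$. If a recycling procedure rejects each of the corresponding hypotheses with probability at least $1/2$ at $\theta=t\one$, then
\[
t\ge\sqrt{1-\rho}\;z_{B/m}-2 .
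\]
\end{theorem}

The proof is in Appendix A.3.

These bounds extend to the procedure of \citet{QYG18}, whose local tests need not be of step-down form. There, family $F$ has an initial level $\alpha_F$, with $\sum_F\alpha_F\le\alpha$. Its transition coefficients $g_{FF'}\ge0$ point to later layers and sum to at most one. We take the error rate bounds to be proportional to the level, as in their examples. Thus a family tested at level $a$, with accepted set $A$, sends $g_{FF'}a\{1-f_F(A)\}$ to $F'$. Here $f_F$ is nondecreasing, $f_F(\emptyset)=0$ and $f_F\le1$.

The truncated Holm and Hochberg tests are the step-down and step-up tests that compare the $r$th smallest $p$-value in $F$ with
\[
a\Bigl\{\frac{\gamma}{|F|-r+1}+\frac{1-\gamma}{|F|}\Bigr\},\qquad \gamma=\gamma_F\in[0,1].
\]
Both are used with $f_F(A)=\gamma+(1-\gamma)|A|/|F|$ for $A\ne\emptyset$.

\begin{proposition}\label{p:family}
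Let $R$ be such a family-based procedure, with families of size at most $k$. Set
\begin{enumerate}
\item[(i)] $b=0$, if all local tests are truncated Holm tests;
\item[(ii)] $b=\sqrt{2\log(1+\log k)}$, if they are truncated Holm or Hochberg tests;
\item[(iii)] $b=\sqrt{2\log k}$, if they are arbitrary tests that, at level $a$, reject $H_j$ only when $p_j\le af_F(\{j\})$.
\end{enumerate}
Then some recycling procedure $R'$ satisfies $R(Z)\subseteq R'(Z+b\one)$ almost surely. Consequently, Theorems~\ref{t:rec} and~\ref{t:equi} apply to the power of $R$ at $t\one$, with $t+b$ in place of $t$ in their inequalities for $t$.
\end{proposition}

The proof is in Appendix A.4.

\subsection{The limit for general procedures}

\begin{theorem}\label{t:all}
For every $\Sigma$, every procedure satisfying Condition~\ref{c:scale} and every $u\ge0$,
\[
t\le M/2-u\quad\Longrightarrow\quad\bar\pi(t)\le\alpha+2\Pb(u).
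\]
\end{theorem}

The proof is in Appendix A.5. The procedure need not be monotone or symmetric, and it need not respect the hierarchy.

\begin{remark}
Strong primary effects do not lift these limits for the secondary hypotheses. Let $S\subseteq[N]$, compute $M$ and $\mu$ from $(\xi_j)_{j\in S}$, and evaluate power at any $\theta$ with $\theta_j\le t$ on $S$. Theorem~\ref{t:rec} still holds, since deleting the hypotheses outside $S$ at the start and raising the means on $S$ can only add rejections. Theorem~\ref{t:all} also holds: in its proof, replace $t\one$ by $\theta$ and maximize over $S$.
\end{remark}

\subsection{Gatekeeping with tolerant gates}

The first algorithm separates the threshold for passing a gate from the threshold for making a claim.

\medskip
\noindent\textbf{Algorithm 1 (Fixed tolerance)}

\smallskip
\noindent\textit{Inputs.} The layers $L_1,\dots,L_n$, the level $\alpha$ and a prespecified tolerance $d\ge0$.

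\noindent\textit{Output.} The rejected hypotheses.

\noindent\textit{Steps.} Starting with $i=1$:
\begin{enumerate}
\item[\textbf{(S1)}] Compute $m_i=\min_{j\in L_i}Z_j$.
\item[\textbf{(S2)}] Reject each $H_j$, $j\in L_i$, for which $Z_j>z_\alpha+\max(d,\,z_\alpha-m_i)$.
\item[\textbf{(S3)}] If $m_i\ge z_\alpha-d$ and $i<n$, move to layer $i+1$. Otherwise stop.
\end{enumerate}

With unit variances, one hypothesis per layer and $d=0$, this is the fixed-sequence test. With $d>0$, testing can continue past any number of unrejected hypotheses without a further rise in the critical value.

\begin{theorem}\label{t:fixed}
For every $\Sigma$, every partition into layers and every $d\ge0$, Algorithm 1 strongly controls the FWER at level $\alpha$. For each $d$, the supremum of its FWER over $N$ and $\Sigma$ equals $\alpha$. With $d=M/2$, it rejects each hypothesis with probability at least $1-\beta$ at $\theta=t\one$ whenever
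\[
t\ge M/2+z_\alpha+z_{\beta/2}.
\]
\end{theorem}

The proof is in Appendix A.6. The correlation enters only through the choice of $d$. The second algorithm removes that choice. Put
\[
\alpha_l=\frac{\alpha}{(l+1)(l+2)},\qquad h(l)=l+2z_{\alpha_l},\qquad l=0,1,\dots
\]

\noindent\textbf{Algorithm 2 (Adaptive tolerance)}

\smallskip
\noindent\textit{Inputs.} The layers $L_1,\dots,L_n$ and the level $\alpha$.

\noindent\textit{Output.} The rejected hypotheses.

\noindent\textit{Steps.} Set $D_0=0$. For $i=1,\dots,n$:
\begin{enumerate}
\item[\textbf{(S1)}] Set $D_i=\max\{D_{i-1},\,\lceil-\min_{j\in L_i}Z_j\rceil\}$.
\item[\textbf{(S2)}] Reject each $H_j$, $j\in L_i$, for which $Z_j>h(D_i)$.
\end{enumerate}

Each layer hands one number to the next, and its decisions do not depend on later layers. The number records the most unfavorable statistic seen so far.

\begin{theorem}\label{t:adapt}
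For every $\Sigma$ and every partition into layers, Algorithm 2 strongly controls the FWER at level $\alpha$. For any $\theta$, let
\[
M_\theta=\operatorname{med}\max_k(\xi_k-\theta_k),\qquad
l_\theta=\max\{0,\lceil M_\theta+z_{\beta/2}\rceil\}.
\]
Every $H_j$ with $\theta_j\ge h(l_\theta)+z_{\beta/2}$ is rejected with probability at least $1-\beta$. In particular, there is a constant $C=C(\alpha,\beta)$ such that this power is attained
\begin{enumerate}
\item[(a)] by every hypothesis, if $\theta=t\one$ and $t\ge M/2+C\sqrt{\log(M+3)}$;
\item[(b)] by every $H_j$ with $\theta_j\ge M+C\sqrt{\log(M+3)}$, if all means are nonnegative.
\end{enumerate}
\end{theorem}

The proof is in Appendix A.7. Part (b) shows that if some of the anticipated effects are zero, Algorithm 2 still matches the single-step test with known correlation to first order.

\subsection{Comparison of sample sizes}

For a class of procedures, consider the infimum of the values $t\ge0$ at which some member rejects each hypothesis with probability at least $1-\beta$. Denote it by $t_{\rm ss}$ for single-step procedures, by $t_{\rm rec}$ for recycling procedures, and by $t_{\rm opt}$ for procedures satisfying Condition~\ref{c:scale}.

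\begin{corollary}\label{c:main}
For every $\Sigma$,
\begin{alignat*}{2}
M&\le t_{\rm ss}&&\le M+z_\alpha+z_\beta,\\
M\sin(1)-3\sqrt{2\log(M+3)}-\tfrac12&\le t_{\rm rec}&&\le t_{\rm ss},\\
M/2-z_{(1-\alpha-\beta)/2}&\le t_{\rm opt}&&\le M/2+z_\alpha+z_{\beta/2}.
\end{alignat*}
Along every sequence of covariance matrices with $M\to\infty$, therefore,
\[
\frac{t_{\rm opt}^2}{t_{\rm ss}^2}\to\frac14,\qquad
\liminf\frac{t_{\rm rec}^2}{t_{\rm opt}^2}\ge4\sin^2(1)>2.83,
\]
and Algorithm 2 attains the required power at $t=\{1+o(1)\}\,t_{\rm opt}$, for any hierarchy.
\end{corollary}

The proof is in Appendix A.8.

\section{Case Studies}\label{s:cases}

\begin{case}[Many small families]\label{k:families}
Consider $m$ families of size at most $k$, with
\[
\xi_j=\sqrt\rho\,X+\sqrt{1-\rho}\,W_j .
\]
Here $X$ and the $W_j$ are jointly normal with standard margins. The $W_j$ are independent of $X$, independent between families, and arbitrarily correlated within families. Fix $\rho\in[0,1)$ and let $m\to\infty$ with $\log k=o(\log m)$.

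A union bound gives $M\le\sqrt{2(1-\rho)\log(2mk)}+1$. Theorem~\ref{t:equi}, applied to one hypothesis from each family, and Corollary~\ref{c:main} then yield
\[
t_{\rm rec}^2\sim t_{\rm ss}^2\sim2(1-\rho)\log m,\qquad
t_{\rm opt}^2\sim\tfrac12(1-\rho)\log m .
\]
Recycling saves nothing to first order and needs four times the optimal sample size. None of the family-based procedures in Proposition~\ref{p:family} does better, since $b=o(M)$.
\end{case}

\begin{case}[Independent statistics, finite $N$]\label{k:finite}
For $\Sigma=I$ we have $M=\Phi^{-1}(2^{-1/N})$ and $t_{\rm ss}=\Phi^{-1}\{(1-\alpha)^{1/N}\}+z_\beta$. The table compares $t_{\rm ss}$ with the sufficient value of $t$ in Theorem~\ref{t:fixed}, for $\alpha=0.025$ and $\beta=0.2$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$N$ & $M$ & Single-step & Theorem~\ref{t:fixed} & Ratio of sample sizes\\
\midrule
$10^2$ & 2.46 & 4.32 & 4.47 & 1.07\\
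$10^4$ & 3.81 & 5.40 & 5.15 & 0.91\\
$10^6$ & 4.83 & 6.29 & 5.66 & 0.81\\
\bottomrule
\end{tabular}
\end{center}
The guarantee approaches $1/4$ slowly, because $M$ grows only as $\sqrt{2\log N}$.
\end{case}

\begin{case}[An exactly known singular covariance]\label{k:singular}
Let the rows of $V$ be the $2^q$ vectors in $\{\pm q^{-1/2}\}^q$, and let $\xi=Vg$ with $g\sim N_q(0,I)$. Then $M\sim\sqrt{2q/\pi}$. Reject all hypotheses if $Z-t\one=Vx$ for an $x$ with $\|x\|^2$ at most the $(1-\beta)$-quantile of $\chi^2_q$, and reject none otherwise. The power at $t\one$ is $1-\beta$.

A false rejection is possible only if $\theta=t\one+Vy$ with some $\theta_j\le0$, which forces $\|y\|\ge t$. Then $\|x\|^2$ has mean $q+\|y\|^2$ and variance $2q+4\|y\|^2$. By Chebyshev's inequality, the FWER is at most $\alpha$ once $t$ is a large enough multiple of $q^{1/4}$. This rule needs only $t=O(\sqrt M)$. Hence Theorem~\ref{t:all} would be false if validity were required under $\Sigma$ alone.
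\end{case}

\section{A Clinical Trial Example}\label{s:trial}

We illustrate Algorithm 1 with the diabetes example analyzed by \citet{QYG18}, in which three doses are compared with placebo on three endpoints. We read the reported $p$-values as one-sided normal $p$-values and take $\alpha=0.05$, so $z_\alpha=1.645$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Family & $p$-values (high, medium, low dose) & $z$-statistics\\
\midrule
$F_1$: hemoglobin A1c & 0.005, 0.011, 0.018 & 2.576, 2.290, 2.097\\
$F_2$: fasting serum glucose & 0.009, 0.026, 0.013 & 2.366, 1.943, 2.226\\
$F_3$: HDL cholesterol & 0.010, 0.006, 0.051 & 2.326, 2.512, 1.635\\
\bottomrule
\end{tabular}
\end{center}
Let each family form a layer, and take $d=0.25$. A gate then opens at $1.395$, and a claim requires a statistic above $1.895$. All gates open, and eight hypotheses are rejected whichever secondary family comes first. Serial gatekeeping with Holm tests rejects eight in the order $F_1,F_2,F_3$, but only five in the order $F_1,F_3,F_2$, where the $p$-value $0.051$ closes the gate. The two procedures of \citet{QYG18} reject six and eight. The value of $d$ here is only illustrative, and in a trial it must be fixed before the data are seen.

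\section{Conclusions}\label{s:concl}

For jointly normal statistics with a large multiplicity index, the smallest sample size that gives each hypothesis a fixed power, subject to Condition~\ref{c:scale}, is asymptotically one quarter of the single-step sample size. One forward pass through the hierarchy attains this value without knowledge of the correlation. Recycling can save at most $1-\sin^2(1)$, or about $29\%$, in the same limit.

The results have three limitations. First, we have not shown that $\sin(1)$ is the best constant in Theorem~\ref{t:rec}. The constant is one in Case~\ref{k:families}, and we do not know whether any correlation structure gives recycling a first-order advantage over the single-step test.

Second, the comparison is asymptotic, and Case~\ref{k:finite} shows that it promises no saving in a trial with a few endpoints. It also assumes normality and known variances. Procedures with data-dependent critical values, and general mixture procedures, lie outside Theorem~\ref{t:rec}.

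Third, the criterion is individual power, and a later hypothesis may be rejected when an earlier one is not. If all hypotheses must be rejected together with probability $1-\beta$, any rule that rejects only positive statistics needs $t\ge M$. The fixed-sequence test already attains that value to first order.

\section*{Appendix}

\subsection*{A.1\quad Two lemmas}

We use the Gaussian isoperimetric inequality \citep{Bor75,ST78}: if a Borel set has standard Gaussian measure at least $\Phi(x)$, its Euclidean $u$-neighborhood has measure at least $\Phi(x+u)$. A set $E\subseteq\mathbb R^N$ is \emph{increasing} if $y\in E$ and $y'\ge y$ coordinatewise imply $y'\in E$.

\begin{lemma}\label{l:iso}
If $E$ is an increasing Borel set with $\Pr(\xi\in E)\le\Pb(x)$, then
$\Pr(\xi-u\one\in E)\le\Pb(x+u)$ for all $u\ge0$.
\end{lemma}

\begin{proof}
Write $\xi=Vg$, where $g$ is standard normal and the rows of $V$ have norm at most one. The set $G=\{g':Vg'\notin E\}$ has measure at least $\Phi(x)$. If $\|g-g'\|\le u$ for some $g'\in G$, then $Vg-u\one\le Vg'$, so $Vg-u\one\notin E$. The isoperimetric inequality gives the result.
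\end{proof}

Apply the lemma with $x=0$, first to $\xi$ and $\{y:\max_jy_j>M\}$, and then to $-\xi$ and $\{y:\min_jy_j>-M\}$. This gives, for $u\ge0$,
\begin{equation}\label{e:conc}
\Pr(\max_j\xi_j>M+u)\le\Pb(u),\qquad\Pr(\max_j\xi_j<M-u)\le\Pb(u).
\end{equation}

For critical values satisfying \eqref{e:mono}, call a set $I$ \emph{stable} for $z$ if $z_j\le c_j(I)$ for all $j\in I$. Let $A(z)$ be the set left unrejected by the procedure of Definition~\ref{d:rec}.

\begin{lemma}\label{l:stable}
The set $A(z)$ is stable for $z$ and contains every set that is stable for $z$. In particular, $z\le z'$ implies $A(z')\subseteq A(z)$.
\end{lemma}

\begin{proof}
The procedure stops only at a stable set. If a stable set $I$ lies in the current set $I'$, then $z_j\le c_j(I)\le c_j(I')$ for $j\in I$, so no member of $I$ is deleted. Finally, a set that is stable for $z'$ is stable for every $z\le z'$.
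\end{proof}

Appendices A.2 and A.5 share the following construction. Let $\eta$ and $\zeta$ be independent $N(0,\Sigma)$ vectors. Let $J$ maximize $\eta_j$, with ties broken uniformly using independent randomness. Then $J$ has law $\mu$ and is independent of $\zeta$, so
\begin{equation}\label{e:pibar}
\bar\pi(t)=\Pr\{J\in R(t\one+\zeta)\}.
\end{equation}
By \eqref{e:conc} and $\sigma_j\le1$, the event
\begin{equation}\label{e:Q}
Q=\{\eta_J\ge M-u,\ \zeta_J\le u\}\quad\text{satisfies}\quad\Pr(Q^c)\le2\Pb(u).
\end{equation}

\subsection*{A.2\quad Proof of Theorem~\ref{t:rec}}

We start from a noise vector whose $J$th coordinate is very negative, and rotate it into $\zeta$. Along the way we keep $J$ inside a stable set.

\paragraph{Step 1: The rotation.}
Let $K=\lfloor M\rfloor+1$ and $\varepsilon=1/K$. For $k=0,\dots,K$, put $\psi_k=1-k\varepsilon$ and
\[
X^k=\zeta\cos\psi_k-\eta\sin\psi_k,\qquad Y^k=\zeta\sin\psi_k+\eta\cos\psi_k .
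\]
For each $k$, the vectors $X^k$ and $Y^k$ are independent and have law $N(0,\Sigma)$. The addition formulas give
\begin{equation}\label{e:rot}
X^{k+1}=X^k\cos\varepsilon+Y^k\sin\varepsilon,\qquad X^K=\zeta .
\end{equation}
Define
\[
b_0=M\sin(1)-2u,\qquad b_{k+1}=b_k\cos\varepsilon-u\varepsilon .
\]
The assumption on $t$ implies $0\le b_0<K$. Since $\cos^K\varepsilon\ge1-K\varepsilon^2/2=1-1/(2K)$,
\begin{equation}\label{e:bK}
b_K\ge b_0\cos^K\varepsilon-u\ge b_0-\tfrac12-u\ge t .
\end{equation}

\paragraph{Step 2: A sequence of stable sets.}
Let
\[
I_0=\{j:X^0_j\le-b_0\},\qquad
I_k=A\Bigl(\frac{X^k+b_k\one}{k\varepsilon}\Bigr),\quad1\le k\le K .
\]
For every $k$ and every $j\in I_k$ with $c_j(I_k)<\infty$, we then have
\begin{equation}\label{e:inv}
X^k_j\le k\varepsilon\,c_j(I_k)-b_k .
\end{equation}
For $k<K$, define the event
\[
G_k=\{Y^k_j\le c_j(I_k)+u\text{ for all }j\in I_k\}.
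\]
The set $I_k$ is a function of $X^k$, so it is independent of $Y^k$. Conditionally on $I_k=I$, apply \eqref{e:single} and Lemma~\ref{l:iso} to the increasing set $\{y:y_j>c_j(I)\text{ for some }j\in I\}$. This gives
\begin{equation}\label{e:Gk}
\Pr(G_k^c)\le\Pb(z_\alpha+u)\le\Pb(u).
\end{equation}

\paragraph{Step 3: The sets are nested.}
Suppose that $G_k$ occurs. Let $j\in I_k$ and suppose that $c=c_j(I_k)$ is finite. By \eqref{e:rot}, \eqref{e:inv} and $c,u\ge0$,
\[
X^{k+1}_j\le(k\varepsilon c-b_k)\cos\varepsilon+(c+u)\sin\varepsilon
\le(k+1)\varepsilon c-b_{k+1}.
\]
An index with an infinite critical value imposes no constraint on stability. Hence $I_k$ is stable for $(X^{k+1}+b_{k+1}\one)/\{(k+1)\varepsilon\}$, and Lemma~\ref{l:stable} gives $I_k\subseteq I_{k+1}$.

\paragraph{Step 4: Conclusion.}
On $Q$,
\[
X^0_J\le u\cos(1)-(M-u)\sin(1)\le-b_0,
\]
so $J\in I_0$. On $Q\cap G_0\cap\dots\cap G_{K-1}$, Step 3, \eqref{e:bK} and Lemma~\ref{l:stable} give
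\[
J\in I_K=A(\zeta+b_K\one)\subseteq A(\zeta+t\one).
\]
By \eqref{e:pibar}, \eqref{e:Q} and \eqref{e:Gk}, $\bar\pi(t)\le(K+2)\Pb(u)\le(M+3)\Pb(u)$. \hfill$\square$

\subsection*{A.3\quad Proof of Theorem~\ref{t:equi}}

\paragraph{Step 1: Removing the common factor.}
Let $S$ index the $m$ statistics and put $\tau=\sqrt{1-\rho}$. On $S$, write $\xi_j=\sqrt\rho\,X+\tau W_j$ with independent standard normal variables. For $I\subseteq S$, put $c'_j(I)=c_j(I)/\tau$. Intersecting with $\{X\ge0\}$ in \eqref{e:single} shows that $\Pr\{W_j>c'_j(I)\text{ for some }j\in I\}\le2\alpha$. By independence and $x\le-\log(1-x)$,
\begin{equation}\label{e:budget}
\sum_{j\in I}\Pb\{c'_j(I)\}\le-\log(1-2\alpha)=B/12 .
\end{equation}
Let $r=(t+1)/\tau$ and $U_j=r+W_j$. Let $A^*$ be the largest subset of $S$ that is stable for $U$ with respect to $c'$. On $\{X\le1\}$ we have $Z_j\le\tau U_j$ for $j\in S$, so $A^*\subseteq A(Z)$. The power assumption therefore gives
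\[
\Pr(j\notin A^*)\ge\tfrac12-\Pb(1),\qquad j\in S .
\]

\paragraph{Step 2: Leaving one statistic out.}
Let $A_j^*$ be the set obtained in place of $A^*$ when $U_j$ is replaced by $-\infty$. It contains $A^*\cup\{j\}$, and $C_j=c'_j(A_j^*)$ is independent of $U_j$. If $U_j\le C_j$, then $A_j^*$ is stable for $U$, so $A^*=A_j^*$. Thus $j\notin A^*$ implies $U_j>C_j$, and
\[
\Pr(C_j\le r+1)\ge\Pr(j\notin A^*)-\Pr(U_j>r+1)\ge\tfrac12-2\Pb(1)>\tfrac16 .
\]
Taking expectations in \eqref{e:budget} with $I=A^*$ also gives
\[
\frac B{12}\ge\sum_{j\in S}E\bigl[\Pb(C_j)1\{U_j\le C_j\}\bigr]
=\sum_{j\in S}E\bigl[\Pb(C_j)\Pb(r-C_j)\bigr].
\]

\paragraph{Step 3: Conclusion.}
For $0\le c\le r+1$, log-concavity of $\Pb$ yields
\[
\Pb(c)\Pb(r-c)\ge\Pb(c)\Pb(r+1-c)\ge\tfrac12\Pb(r+1).
\]
Hence $m\Pb(r+1)\le B$. It follows that $t=\tau r-1\ge\tau z_{B/m}-2$. \hfill$\square$

\subsection*{A.4\quad Proof of Proposition~\ref{p:family}}

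\paragraph{Step 1: Family levels.}
For $I\subseteq[N]$, define layer by layer
\[
a_F(I)=\alpha_F+\sum_{F'}g_{F'F}\,a_{F'}(I)\{1-f_{F'}(I\cap F')\}.
\]
By induction, $a_F(I)$ is nonincreasing in $I$ and depends only on the part of $I$ in earlier layers. If $A$ is the accepted set of $R$, then $F$ was tested at level $a_F(A)$. Summing the recursion over $F$ gives
\begin{equation}\label{e:flow}
\sum_Fa_F(I)f_F(I\cap F)\le\alpha .
\end{equation}

\paragraph{Step 2: Local weights.}
For $j\in S\subseteq F$, let $r_j(S)=|\{l\in S:l\le j\}|$. In cases (i), (ii) and (iii), respectively, let $w_j(S)$ be
\[
\frac\gamma{|S|}+\frac{1-\gamma}{|F|},\qquad
\frac\gamma{r_j(S)}+\frac{1-\gamma}{|F|},\qquad
f_F(\{j\}).
\]
In each case $w_j(S)$ is nonincreasing in $S$, and
\begin{equation}\label{e:w}
w_j(S)\le f_F(S),\qquad\sum_{j\in S}w_j(S)\le e^{b^2/2}f_F(S).
\end{equation}

We claim that if the local test at level $a$ rejects a member of $S$, then $p_j\le aw_j(S)$ for some $j\in S$. In case (i), take the first member of $S$ to be rejected. At least $|S|$ hypotheses remain at that step, which gives the claim. In case (iii), the claim follows from the assumption.

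In case (ii) it suffices to treat the Hochberg test, since it rejects whatever the Holm test rejects. If it accepts $q$ hypotheses, every rejected $p$-value is at most $a\{\gamma/(q+1)+(1-\gamma)/|F|\}$. The rejected member $j$ of $S$ with the smallest index has $r_j(S)\le q+1$, and the claim follows.

\paragraph{Step 3: The dominating procedure.}
For $j\in I\cap F$, put
\[
\ell_j(I)=a_F(I)w_j(I\cap F),\qquad c_j(I)=\sigma_jz_{\ell_j(I)}+b,
\]
with $z_0=\infty$. These constants satisfy \eqref{e:mono}. They are nonnegative, because \eqref{e:flow} and \eqref{e:w} give $\ell_j(I)\le\alpha$. The inequality $\Pb(x+b)\le e^{-b^2/2}\Pb(x)$, valid for $x,b\ge0$, gives $\Pr\{\xi_j>c_j(I)\}\le e^{-b^2/2}\ell_j(I)$. Summing over $j\in I$ and using \eqref{e:flow} and \eqref{e:w} proves \eqref{e:single}.

Let $R'$ be the resulting recycling procedure, and let $A'$ be its accepted set at $Z+b\one$. Ties have probability zero, so almost surely $p_j>\ell_j(A')$ for all $j\in A'$. We show by induction over the layers that $A'\subseteq A$. If this holds in the layers before $F$, then $a_F(A)\le a_F(A')$. A rejection by $R$ in $A'\cap F$ would, by Step 2, give $p_j\le\ell_j(A')$ for some $j\in A'\cap F$. This is a contradiction. \hfill$\square$

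\subsection*{A.5\quad Proof of Theorem~\ref{t:all}}

We split the noise into a random parameter and a smaller noise. With $\eta$, $\zeta$ and $J$ as in Appendix A.1, put
\[
\vartheta=t\one+\frac{\zeta-\eta}2,\qquad W=\frac{\zeta+\eta}2 .
\]
These vectors are jointly normal and uncorrelated, hence independent. Moreover, $W\sim N(0,\Sigma/2)$ and $\vartheta+W=t\one+\zeta$. Applying Condition~\ref{c:scale} conditionally on $\vartheta$ gives
\[
\Pr\{\vartheta_j\le0\text{ for some }j\in R(t\one+\zeta)\}\le\alpha .
\]
On $Q$ we have $\vartheta_J\le t+u-M/2\le0$. Therefore, by \eqref{e:pibar} and \eqref{e:Q},
\[
\bar\pi(t)\le\alpha+\Pr(Q^c)\le\alpha+2\Pb(u).
\]
\hfill$\square$

\subsection*{A.6\quad Proof of Theorem~\ref{t:fixed}}

\paragraph{Step 1: An increasing error event.}
Let $T=\{j:\theta_j\le0\}$. Let $E$ consist of the vectors $y$ for which there are a layer $i$ and an index $j\in T\cap L_i$ such that
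\[
y_j>d,\qquad
y_j+y_k>0\ \text{ for all }k\in T\cap L_i,\qquad
y_k\ge-d\ \text{ for all }k\in T\cap\bigcup_{l<i}L_l .
\]
This set is increasing and involves only the coordinates in $T$. A false rejection implies $Z-z_\alpha\one\in E$. Since $Z_j\le\xi_j$ on $T$, it also implies $\xi-z_\alpha\one\in E$.

\paragraph{Step 2: Reflection.}
Suppose that $y\in E$ with witnesses $(i,j)$, and that $-y\in E$ with witnesses $(i',j')$. If $i<i'$, then $y_j>d$ and $-y_j\ge-d$, which is impossible. The case $i'<i$ is symmetric. If $i=i'$, then both $y_j+y_{j'}$ and its negative are positive, which is also impossible.

Thus $E$ and $-E$ are disjoint. Since $\xi$ and $-\xi$ have the same law, $\Pr(\xi\in E)\le1/2$. Lemma~\ref{l:iso}, with $x=0$ and $u=z_\alpha$, bounds the FWER by $\alpha$.

\paragraph{Step 3: Sharpness.}
Take $\theta=0$ and $\xi_j=\sqrt\rho\,X+\sqrt{1-\rho}\,W_j$, with independent standard normal variables and $1-\rho=d^2/(2\log N)$. As $N\to\infty$, the largest and smallest statistics converge in probability to $X+d$ and $X-d$. A rejection occurs whenever the largest exceeds $z_\alpha+d$ and the smallest is at least $z_\alpha-d$. The probability of this event tends to $\Pr(X>z_\alpha)=\alpha$.

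\paragraph{Step 4: Power.}
Let $d=M/2$, $u=z_{\beta/2}$ and $t\ge d+z_\alpha+u$. Fix $j$. By \eqref{e:conc} and symmetry, with probability at least $1-\beta$ we have both $\min_k\xi_k\ge-M-u$ and $\xi_j>-u$. Then all statistics are at least $z_\alpha-d$, and $Z_j>z_\alpha+d$. Hence $H_j$ is rejected. \hfill$\square$

\subsection*{A.7\quad Proof of Theorem~\ref{t:adapt}}

Suppose that Algorithm 2 rejects $H_j$ in layer $i$, with $D_i=l$. All statistics in the first $i$ layers are then at least $-l$, and $Z_j>l+2z_{\alpha_l}$. So $H_j$ is also rejected by Algorithm 1 with level $\alpha_l$ and tolerance $l+z_{\alpha_l}$. By Theorem~\ref{t:fixed} and a union bound, the FWER is at most $\sum_{l\ge0}\alpha_l=\alpha$.

Next, $\max_k(-Z_k)$ has the same law as $\max_k(\xi_k-\theta_k)$. Lemma~\ref{l:iso} shows that it exceeds $M_\theta+z_{\beta/2}$ with probability at most $\beta/2$. Hence $\Pr(D_n>l_\theta)\le\beta/2$. If $\theta_j\ge h(l_\theta)+z_{\beta/2}$, then also $\Pr\{Z_j\le h(l_\theta)\}\le\beta/2$. Since $h$ is increasing and $D_i\le D_n$, the power statement follows.

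Finally, $h(l)\le l+2\sqrt{2\log\{(l+1)(l+2)/\alpha\}}$. In case (a), $M_\theta=M-t\le M/2$, so $l_\theta\le M/2+z_{\beta/2}+1$. In case (b), $M_\theta\le M$, so $l_\theta\le M+z_{\beta/2}+1$. Substitution proves both claims. \hfill$\square$

\subsection*{A.8\quad Proof of Corollary~\ref{c:main}}

A single-step procedure with all powers above $1/2$ has $c_j\le t$ for every $j$. Then \eqref{e:single} gives $\Pr(\max_j\xi_j>t)<1/2$, so $t\ge M$. Conversely, the common critical value $M+z_\alpha$ is valid by \eqref{e:conc}, and it has the required power at $t=M+z_\alpha+z_\beta$.

Single-step procedures are recycling procedures, so $t_{\rm rec}\le t_{\rm ss}$. For the lower bound on $t_{\rm rec}$, take $u=\sqrt{2\log(M+3)}$ in Theorem~\ref{t:rec}. Since $\Pb(u)\le\frac12e^{-u^2/2}$, its conclusion becomes $\bar\pi(t)\le1/2<1-\beta$.

If $t<M/2-z_{(1-\alpha-\beta)/2}$, then Theorem~\ref{t:all} with $u=M/2-t$ gives $\bar\pi(t)<1-\beta$. Both algorithms are valid for every covariance matrix with diagonal at most one, so they satisfy Condition~\ref{c:scale}. Theorem~\ref{t:fixed} therefore gives the upper bound on $t_{\rm opt}$. The limits follow on dividing by $M$, and the last claim follows from Theorem~\ref{t:adapt}(a). \hfill$\square$

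\end{document}
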